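# Sign Reversal, Intermingled Basins, and Arbitrary Source Selection in Hyvärinen–Oja's ICA Learning Algorithms With Constant Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hyvärinen–Oja's independent component analysis (ICA) algorithms contain a sign that is meant to decide whether a source of positive or of negative kurtosis is extracted. This paper asks whether a constant learning rate can overrule that sign, and more generally which sets of sources it can make extractable. For the deterministic discrete time (DDT) algorithms, one explicit learning rate exchanges the two signs exactly. Every source of the unintended sign is then extracted from a set of initial weights of positive measure, and every source of the intended sign only from a null set. The basins of the extracted sources are intermingled, in any dimension. Furthermore, for almost every small Hebbian gain, any prescribed set of non-Gaussian sources is exactly the extractable set on some interval of learning rates, provided that sources of equal kurtosis are treated alike. Attraction to the unintended directions is also proven for the full-batch block algorithms on arbitrary data.**

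***Index Terms*—Constant learning rate, deterministic discrete time (DDT) algorithm, independent component analysis (ICA), intermingled basins, transverse Lyapunov exponent.**

## I. Introduction

Independent component analysis (ICA) recovers independent sources from their linear mixtures. The one-unit rules of Hyvärinen and Oja [1] do this with a Hebbian term and a penalty on the norm of the weight vector. Lv, Tan, Yi, and Huang [2] analyzed the cubic rules with a constant learning rate $\eta$ by the deterministic discrete time (DDT) method [3]. Their conditions include $\eta a<1$, where $a$ is the penalty weight. Under those conditions, the Hebbian rule extracts a source of positive kurtosis and the anti-Hebbian rule extracts one of negative kurtosis.

Larger learning rates produce chaos in ICA learning algorithms [4]. However, a source is identified by the direction of the weight vector alone, and the direction may converge while the norm is chaotic. It is therefore natural to ask which sources can be extracted as $\eta$ varies.

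Several related results are known. The scalar cubic map that governs the norm, including its Chebyshev parameter, is analyzed in [5] and [6]. Fractal basin boundaries are established for gradient descent in matrix factorization in [7], and sampling noise is shown to cause convergence to local maxima in [8]. Ly and Gong [9] propose riddled and intermingled basins as a mechanism of irreproducible training, and support this with numerically computed Lyapunov exponents.

Such basins were introduced in [10], together with their analysis through transverse exponents. Rigorous examples of intermingled basins include skew products and specially constructed diffeomorphisms [11]–[13], and a planar quadratic map treated at one parameter value with numerical verification [14]. These works do not determine which independent components attract a learning rule.

This paper shows that the learning rate can reverse the sign of the extracted kurtosis, and that it can select the extractable sources arbitrarily, subject only to symmetry. It also proves, without computer assistance, that an explicit polynomial gradient iteration has any desired number of intermingled basins, for an open set of coefficients. The iteration has critical points and is not a skew product. The main new tool is a distortion estimate that holds uniformly along trajectories staying near a source direction.

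Section II fixes the notation, and Section III states the main results. Section IV treats the block algorithms. Examples and limitations are discussed in Section V, and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries and Hyvärinen–Oja's Algorithms

Let $\mathbf x(k)=B\mathbf s(k)\in\mathbb R^n$, $n\ge2$, be whitened data. The matrix $B=(\mathbf b_1,\dots,\mathbf b_n)$ is orthogonal, and the sources are independent with mean zero, variance one, and kurtoses $\kappa_i=E\{s_i^4\}-3$. Put $P=\{i:\kappa_i<0\}$ and $Q=\{i:\kappa_i>0\}$. For $\eta,a,b>0$ and $\sigma=\pm1$, the algorithms are

$$\mathbf w(k+1)=\mathbf w(k)+\eta\left[\sigma b\,\mathbf x(k)\left(\mathbf w^T(k)\mathbf x(k)\right)^3+a\left(1-|\mathbf w(k)|^2\right)\mathbf w(k)\right].\tag{1}$$

Averaging over the input and setting $z=B^T\mathbf w$ gives the DDT algorithms [2, Eqs. (8), (10)]:

$$z_i(k+1)=\left[1+\eta a-\eta(a-3\sigma b)|z(k)|^2+\sigma\eta b\kappa_iz_i^2(k)\right]z_i(k).\tag{2}$$

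This is gradient descent on $\frac a4(|\mathbf w|^2-1)^2-\frac{\sigma b}4E\{(\mathbf w^T\mathbf x)^4\}$. For (2), it is assumed throughout that

$$a>3\sigma b,\qquad c_i:=\frac{\sigma b\kappa_i}{a-3\sigma b}\in\left(-\tfrac13,\tfrac13\right)\quad\text{for all }i.\tag{3}$$

A sufficient condition is $a>3b(1+\max_i|\kappa_i|)$. Define $\gamma_i=1/(1-c_i)\in(3/4,3/2)$. Then $\gamma_i-1$ has the sign of $\sigma\kappa_i$.

After multiplying $z$ by a constant, (2) becomes $z\mapsto\lambda F(z)$, where

$$\lambda=\frac{1+\eta a}{3},\qquad F_i(z)=z_i\left(3-4|z|^2+4c_iz_i^2\right).\tag{4}$$

To study source $i$, put $x=\sqrt{1-c_i}\,z_i$ and let $y$ collect the other coordinates. With $\gamma=\gamma_i$, and with a prime denoting the next iterate, $F$ reads

$$x'=f(x)-4x|y|^2,\qquad y_l'=\left(g(x)-4|y|^2+4c_ly_l^2\right)y_l,\tag{5}$$

where $f(x)=3x-4x^3$ and $g(x)=g_i(x)=3-4\gamma_ix^2$. The positive zero of $g_i$ is $x^*=x_i^*=\sqrt{3/(4\gamma_i)}\in(1/\sqrt2,1)$. The line $y=0$ is called the axis.

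*Definition 1:* The basin $\mathcal B_i$ is the set of initial values for which the trajectory of (2) is bounded, never vanishes, and makes an angle with the $i$th axis that tends to zero. Source $i$ is *extractable* if $\mathcal B_i$ has positive Lebesgue measure. The set of extractable indices in $P\cup Q$ is denoted by $\mathcal E(\eta)$. The set of initial values with $|z(k)|\to\infty$ is denoted by $\mathcal D$.

Thus a source is extractable exactly when a Gaussian initialization leads to it with positive probability.

## III. Convergence Analysis

Consider first a trajectory on the $i$th axis. The nonzero equilibria there have radial multiplier $1-2\eta a$ and transverse multiplier $1-\eta a(\gamma_i-1)$. If $\sigma\kappa_i<0$, they are transversely unstable at every learning rate.

At $\eta a=2$, however, the motion on the axis is the Chebyshev map $f(\sin\phi)=\sin3\phi$. It has the ergodic invariant measure $d\mu=dx/(\pi\sqrt{1-x^2})$. The classical identity $\int\log|x-t|\,d\mu(x)=-\log2$, valid for $|t|\le1$, gives

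$$\int\log|g_i|\,d\mu=\log(4\gamma_i)-2\log2=\log\gamma_i.\tag{6}$$

This average is negative precisely for the unintended sign. It does not by itself decide convergence, because $y$ feeds back into $x$ and because both $Df$ and $g_i$ have zeros in $[-1,1]$. The next theorem shows that its prediction is correct.

### A. Reversal of the Sign

*Theorem 1:* Suppose that $\eta a=2$.

1. If $\sigma\kappa_i<0$ and $\bar\gamma\in(\gamma_i,1)$, then $\mathcal B_i$ has a subset of positive measure on which the angle between $\mathbf w(k)$ and $\mathbb R\mathbf b_i$ is $O(\bar\gamma^k)$.
2. If $\sigma\kappa_i>0$, then $\mathcal B_i$ has measure zero.

Hence $\mathcal E(2/a)=P$ for $\sigma=1$, and $\mathcal E(2/a)=Q$ for $\sigma=-1$.

The proof is in the Appendix. Part 2 excludes convergence at any speed, however slow.

### B. Intermingled Basins

In the range treated in [2], the extracted source is the one with the largest value of $\sigma\kappa_iz_i^2(0)$. After the reversal, no rule of this kind exists.

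*Theorem 2:* Suppose that $\eta a=2$, that no kurtosis is zero, and that at least two sources satisfy $\sigma\kappa_i<0$. If an open set meets one of the basins $\mathcal B_i$, $i\in\mathcal E(2/a)$, in positive measure, then it meets all of them, and also $\mathcal D$, in positive measure.

Consequently, for almost every initial weight that extracts a source, no finite precision suffices to tell which source it extracts.

### C. Selection of an Arbitrary Set of Sources

*Theorem 3:* Fix $a$, $\sigma$, and the kurtoses. There is $b_0>0$ such that, for almost every $b\in(0,b_0)$, the following are equivalent for every $A\subseteq P\cup Q$.

1. $\mathcal E(\eta)=A$ for some $\eta>0$.
2. No source in $A$ has the same kurtosis as a source outside $A$.
3. There are open intervals of learning rates, accumulating at $2/a$ from below, on which $\mathcal E(\eta)=A$ and each $\mathcal B_i$, $i\in A$, has nonempty interior.

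For distinct nonzero kurtoses, all $2^n$ sets therefore occur as $\eta$ alone varies. The proof constructs a stable cycle of the norm whose transverse multiplier acts as a polynomial filter on the kurtosis. Such polynomials are familiar from Richardson iteration with varying step sizes. Here the step size is constant, and the oscillating norm supplies the variation.

## IV. Extension to the Block Algorithms

Let $\mathbf x(1),\dots,\mathbf x(L)$ be arbitrary vectors, and put $m_4(\mathbf w)=L^{-1}\sum_j(\mathbf w^T\mathbf x(j))^4$. The block algorithm that uses all the samples at each step is

$$\mathbf w'=\mathbf w+\eta\left[\tfrac{\sigma b}{4}\nabla m_4(\mathbf w)+a(1-|\mathbf w|^2)\mathbf w\right].\tag{7}$$

It is designed to maximize $\sigma m_4$ on the unit sphere.

*Theorem 4:* Let $\mathbf e$ be a nondegenerate local *minimizer* of $\sigma m_4$ on the unit sphere. If $b/a$ is sufficiently small and $\eta a=2$, then, for a set of initial values of positive measure, the trajectory of (7) is bounded and its angle with $\mathbb R\mathbf e$ tends to zero exponentially.

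Neither independence nor whitening is needed for this result.

## V. Examples and Discussions

The following examples are evaluations of the formulas above. They are not simulations.

### A. Example 1

Example 3 of [2] has $a=12$, $b=0.01$, and kurtoses $(-1.4984,\,0.0362,\,-1.1995,\,2.4681)$. For $\sigma=1$ and $\eta=0.05$, the fourth source is extracted there. In this case

$$(\gamma_1,\dots,\gamma_4)\approx(0.99875,\ 1.00003,\ 0.99900,\ 1.00207).$$

At $\eta=1/6$, the DDT algorithm with the same sign can extract exactly the first and third sources, and their basins are intermingled.

### B. Example 2

Take $a=5$, $b=0.5$, $\sigma=-1$, and kurtoses $(-0.6,\,0,\,3,\,-0.4)$, as in Example 1 of [2]. At $\eta=0.1$, the equilibrium of the first source has transverse multiplier about $0.976$. At $\eta=0.4$, neither source of negative kurtosis is extractable. The third source is extractable, with any decay factor greater than $\gamma_3=13/16$. Convergence after the reversal can thus be fast.

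### C. Discussion

The theorems concern the DDT and full-batch algorithms, and make no claim about the single-sample rule (1). They do not assert that the basins and $\mathcal D$ exhaust almost all initial values. The intervals and basins constructed for Theorem 3 may be very small, so that theorem describes the possible behaviors rather than a practical tuning method.

## VI. Conclusion

The sign in Hyvärinen–Oja's DDT algorithms does not by itself determine the sign of the extracted kurtosis. At $\eta=2/a$ the two signs are exchanged and the basins are intermingled. For almost every small Hebbian gain, learning rates just below $2/a$ realize every extractable set that symmetry allows. A bounded trajectory with a convergent direction is therefore no guarantee that a source of the requested type has been found.

## Appendix

Below, $C$ and $c$ are positive constants that may change from line to line. We write $z_k=(x_k,y_k)$ for the $k$th iterate of a point.

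The polynomial $\det DF^k$ is nonzero at the origin, so images and preimages of null sets are null. For (4), almost every point is *generic*, meaning that all its iterates have nonzero coordinates and an invertible Jacobian.

To cover Theorem 4 as well, Lemmas 1–3 are proved for maps $F$ of the more general form

$$x'=f(x)-4x|y|^2+R_0(y),\qquad y_l'=\hat g_l(x)y_l+R_l(x,y).\tag{8}$$

Here $\hat g_l=3-4\hat\gamma_lx^2$ with $\hat\gamma_l\in(3/4,3/2)\setminus\{1\}$. The terms $R_0$ and $R_l$ are cubic forms, all of whose monomials have degree at least two in $y$.

Put $u=x^2$, $r=|y|^2$, and $d=|1-4u|$. Since $(3-\gamma)^2-4\gamma(3-2\gamma)=9(1-\gamma)^2$, we can choose

$$\frac4{(3-\hat\gamma_l)^2}<\alpha_l<\tilde\alpha_l<\frac1{\hat\gamma_l(3-2\hat\gamma_l)}.$$

Define $W=1-u-\sum\alpha_ly_l^2$ and $\tilde W=1-u-\sum\tilde\alpha_ly_l^2$. The identity $1-f^2=d^2(1-u)$ gives, on bounded sets,

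$$W'=d^2W+\sum_lp_l(u)y_l^2+O(r^{3/2}),\qquad p_l(u)=\alpha_l(d^2-\hat g_l^2)+8u(3-4u),\tag{9}$$

and likewise for $\tilde W$. Both $p_l(1/4)=4-\alpha_l(3-\hat\gamma_l)^2$ and $p_l(1)=8[\alpha_l\hat\gamma_l(3-2\hat\gamma_l)-1]$ are negative. Hence there are $\beta>0$ and $h\in(0,1/8)$ such that, for small $r$,

$$W'\le d^2W-\beta r,\quad \tilde W'\le d^2\tilde W-\beta r\qquad\text{if }|u-\tfrac14|\le h\text{ or }|u-1|\le h.\tag{10}$$

There is also $\chi\in(0,1)$ with $|\hat g_l|\le3(1-\chi u)$ for $0\le u\le1$. Put $\varrho=1-\chi/2$, and decrease $h$ so that $(1-\chi(1-h))/(3-4h)<\varrho/3$.

For small $\epsilon>0$, define

$$\mathcal T=\mathcal T_\epsilon=\{|y|\le\epsilon^2|x|,\ \tilde W\ge0\}\setminus\{(\pm1,0)\}.$$

The part of $\mathcal T$ with $u\ge1-h$ is called the *end zone*. On $\mathcal T$ we have $r\le CW$ and $0<W\le1-u\le CW$. If both $z$ and $z'$ lie in $\mathcal T$, then

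$$W'\le d^2W(1+Cr),\qquad r\le Cd^2W.\tag{11}$$

In the two ranges of (10), this follows from $W'>0$. Elsewhere $d^2W\ge c$, and it follows from (9). None of these constants depends on $\epsilon$.

*Lemma 1:* Let $\epsilon$ be small, $e\in\{\epsilon,2\epsilon\}$, and $z,z'\in\mathcal T$. Let $(\xi,\zeta)\ne0$ be a tangent vector with $|\zeta|\le eN$, where $N=|\xi|/\sqrt W$. Its image under $DF(z)$ satisfies

$$|\xi'-3(1-4u)\xi|\le C\epsilon ud|\xi|,\qquad N'\ge3(1-C\epsilon u)N,\qquad|\zeta'|\le eN',$$

with $C$ independent of $\epsilon$. If moreover $z$ is in the end zone and $|\zeta|\le eq|\xi|$ with $q\ge1$, then $|\zeta'|\le e(\varrho q/3)|\xi'|$.

*Proof:* Differentiating (8) gives

$$|\xi'-3(1-4u)\xi|\le C\left(r|\xi|+|x|\sqrt r\,|\zeta|\right),\tag{12}$$

$$|\zeta'|\le3(1-\chi u)|\zeta|+C\epsilon^2u(|\xi|+|\zeta|).\tag{13}$$

For $u\ge1/8$, the first claim follows from (12) and $\sqrt{r/W}\le Cd$. For $u<1/8$, it follows from $d,W\ge c$ and $|x|\sqrt r\le\epsilon^2u$. Together with (11), the first claim implies the second.

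By (13), $|\zeta'|\le3e(1-\chi u+C\epsilon u)N$, which is at most $eN'$ for small $\epsilon$. For the last claim, divide (13) by $|\xi'|\ge3(3-4h)(1-C\epsilon)|\xi|$ and use the choice of $h$. ∎

*Lemma 2:* Fix a small $\epsilon$ and a compact interval $J\subset(-1,1)$. There are $\rho,C>0$ with the following property. Suppose that $z_0,\dots,z_k\in\mathcal T$ and $x_0,x_k\in J$. Put $v_j=(\xi_j,\zeta_j)=DF^j(z_0)(1,0)$. Then, for $|\Delta|\le\rho/|\xi_k|$,

$$\|DF^k(z_0+\Delta)\|\le C|\xi_k|,\qquad|F^k(z_0+\Delta)-z_k-DF^k(z_0)\Delta|\le C\xi_k^2|\Delta|^2.\tag{14}$$

*Proof:* *Step 1: linear estimate.* Let $q_0=W_0^{-1/2}$. Put $q_{j+1}=\max(1,\varrho q_j/3)$ if $z_j$ is in the end zone, and $q_{j+1}=W_{j+1}^{-1/2}$ otherwise. Since $W'\le9W$ in the end zone, $1\le q_j\le W_j^{-1/2}$. By Lemma 1, the cones $|\zeta|\le eq_j|\xi|$ are invariant for $e=\epsilon$ and $e=2\epsilon$, and their nonzero vectors keep a nonzero first component.

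Use the norms $\|(\xi,\zeta)\|_j=|\xi|+|\zeta|/(\epsilon q_j)$. If $v$ is real and $\|v\|_l\le|\xi_l|/3$, then $v_l+tv$ is a nonzero vector of the larger cone for all $|t|\le1$. Its image at time $j\ge l$ has nonzero first component for all such $t$. Hence the image of $v$ has first component smaller than $|\xi_j|$ in modulus. The cone condition then bounds its norm by $8|\xi_j|$. Thus, also on complex vectors,

$$\|DF^{j-l}(z_l)\|_{l\to j}\le48\,|\xi_j/\xi_l|.\tag{15}$$

*Step 2: a summation bound.* We claim that

$$\sum_{l<k}D_l\le C|\xi_k|,\qquad D_l:=q_l^2\xi_l^2/|\xi_{l+1}|.\tag{16}$$

Lemma 1 gives $\sum_{l\le k}N_l\le2N_k\le C|\xi_k|$. Put $\Pi_l=|\xi_l|/W_l$. Then $\Pi_l\le CN_l$ if $l=k$ or if $z_l$ is outside the end zone.

Let $m,\dots,m'-1$ be a maximal run of indices below $k$ in the end zone. On this run, $q_l=\max(1,(\varrho/3)^{l-m}W_m^{-1/2})$, and so

$$q_l\sqrt{r_l}\le\sqrt{r_l}+\varrho^{l-m}\sqrt{r_l/W_l}\le W_l+r_l/W_l+C\varrho^{l-m}.$$

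Using (10), (12), and $d_l\le3-4W_l$, we obtain

$$\frac{\Pi_{l+1}}{\Pi_l}\ge(1+W_l)\Big(1+\frac{\beta r_l}{9W_l}\Big)\left(1-C\epsilon q_l\sqrt{r_l}\right)\ge\exp(-C\varrho^{l-m}).$$

The last step holds for small $\epsilon$ because $r_l/W_l$ and the constants in it are bounded independently of $\epsilon$. Therefore $\Pi_m\le C\Pi_{m'}\le CN_{m'}$.

On the run we also have

$$D_l\le q_l^2|\xi_l|\le N_l+[\varrho^2(1+C\epsilon)]^{l-m}\Pi_m,$$

and the last terms sum to at most $C\Pi_m$. For $l$ outside all runs, $q_l\le C$, and (11) gives $D_l\le C|\xi_{l+1}|/d_l^2\le C\Pi_{l+1}$. Here $l+1$ starts a run, equals $k$, or is an index outside the end zone. Distinct runs have distinct $m'$, so summation proves (16).

*Step 3: nonlinear estimate.* For complex $\Delta$, put $\Delta_j=F^j(z_0+\Delta)-z_j$ and $t_j=\|\Delta_j\|_j/|\xi_j|$. As long as $|\Delta_l|\le1$, we have $\Delta_{l+1}=DF(z_l)\Delta_l+O(|\Delta_l|^2)$. Moreover, $|\Delta_l|\le q_l|\xi_l|t_l\le CD_lt_l$. Variation of constants and (15) give

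$$t_j\le48t_0+C\sum_{l<j}D_lt_l^2.$$

If $|\xi_k||\Delta|$ is small enough, (16) and induction yield $t_j\le96t_0$ and $|\Delta_j|\le1$ for all $j\le k$. So $F^k$ is bounded on a complex ball of radius $c/|\xi_k|$ around $z_0$. Cauchy's estimates on a smaller ball give (14). ∎

*Lemma 3:* Suppose that $\max_l\hat\gamma_l<\bar\gamma<1$. Every neighborhood of a point $(x,0)$ with $0<x<1$ contains a set of positive measure on which $z_k\in\mathcal T$ and $x_k\neq0$ for all $k$, and $|y_k/x_k|=O(\bar\gamma^k)$.

*Proof:* Choose $\omega$ with $\max_l\hat\gamma_l<e^{-\omega}<\bar\gamma$. By (6), there is $t>0$ with $\int\log(|\hat g_l|+t)\,d\mu<-\omega$ for all $l$. Let $A_m$ be the set of $x\in[-1,1]$ such that

$$\prod_{j<m}\left(|\hat g_l(f^jx)|+t\right)>e^{-\omega m}/2\quad\text{for some }l.$$

Then $\mu(A_m)\le Ce^{-cm}$. This is the large deviation bound for continuous observables of angle tripling. It follows from Hoeffding's inequality after uniform approximation by functions of finitely many ternary digits.

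Fix $\nu\in(0,1)$ with $e^{\nu-\omega}<\bar\gamma$ and $(40e^\omega)^{2\nu}<e^\omega$. Put

$$X_k=\bigcup_{m\ge\nu k}A_m\ \cup\ \{x\in[-1,1]:\operatorname{dist}(f(x),\{0,\pm1\})<e^{-\nu k}\}.$$

Then $\mu(X_k)\le Ce^{-ck}$, with $c$ independent of $\epsilon$.

Fix a compact interval $I\subset(0,1)$ and a small $y_0$. Let $S_k$ be the set of $s\in I$ for which the orbit of $(s,y_0)$ stays in $\mathcal T$ through time $k$. The polynomial $x_k(s)$ has degree at most $3^k$. On $S_k$, Lemma 1 gives $|dx_k/ds|\ge c\,3^k(1-C\epsilon)^k\sqrt{1-x_k^2}$. The area formula therefore yields

$$\operatorname{Leb}\{s\in S_k:x_k\in X_k\}\le C(1-C\epsilon)^{-k}\mu(X_k).\tag{17}$$

Fix $\epsilon$ so that these bounds are summable. Take $K$ large, and discard the sets in (17) for $k\ge K$. Their total measure is less than $|I|/4$.

Discard another set of measure less than $|I|/4$, so that $s,\dots,f^{2K}(s)$ stay a fixed distance from $\{0,\pm1\}$. For all sufficiently small $y_0$, the remaining $s$ satisfy

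$$z_k\in\mathcal T,\qquad x_k\ne0,\qquad|y_k|\le e^{-\omega k}\tag{18}$$

for $k\le2K$.

Suppose that (18) holds below $k'>2K$. Write $k'=k+m$ with $k\ge K$ and $\nu k\le m\le2\nu k$. For $j<m$, we have $|x_{k+j}-f^j(x_k)|\le C9^je^{-2\omega k}$. So each step multiplies $y$ by $\operatorname{diag}(\hat g_l(f^jx_k))+O(9^me^{-\omega k})$. Since $x_k\notin A_m$,

$$|y_{k'}|\le\left(\tfrac12e^{-\omega m}+C\,40^me^{-\omega k}\right)|y_k|\le e^{-\omega k'}.$$

Since $x_{k'-1}\notin X_{k'-1}$, the point $x_{k'}$ lies in $(-1,1)$ at distance at least $e^{-\nu k'}/2$ from $\{0,\pm1\}$. For $K$ large, this proves (18) at $k'$ and gives $|y_{k'}/x_{k'}|\le2\bar\gamma^{k'}$. Fubini's theorem finishes the proof. ∎

*Lemma 4:* Consider (5) with $\gamma\ne1$. For every small $\epsilon$, the orbit of each generic point of $\mathcal B_i$ eventually stays in $\mathcal T_\epsilon$.

*Proof:* The orbit is bounded and $|y_k/x_k|\to0$, so $r_k\to0$. Suppose that $\tilde W_k<0$ for some large $k$. Then $u_k>1-h$. We get $\tilde W_{k+1}\le4\tilde W_k$, from (10) if $u_k\le1+h$ and from (9) otherwise. Iterating gives $\tilde W_k\to-\infty$, which contradicts boundedness. ∎

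***Proof of Theorem 1:*** Part 1 follows from Lemma 3.

For part 2, let $\gamma>1$ and suppose that $\mathcal B_i$ has positive measure. Apply Lemma 4, pass to an iterate, and use Fubini's theorem. This gives a vector $y_0$ and a set $Z$ of positive length, contained in a compact subinterval of $(-1,1)$, such that each $(s,y_0)$ with $s\in Z$ is a generic point of $\mathcal B_i$ whose whole orbit lies in $\mathcal T$.

Fix $l\neq i$, and let $G=g(x)-4|y|^2+4c_ly_l^2$. We claim that, uniformly in $k$,

$$\operatorname{Leb}\{s\in Z:x_k\in U\}\le C_J\operatorname{Leb}U,\qquad\operatorname{Leb}\{s\in Z:|G(z_k)|<t\}\le Ct.\tag{19}$$

Here $U$ is a Borel subset of any compact interval $J\subset(-1,1)$, and $t$ is small.

To prove this, let $\psi(s)$ be $x_k$ or $G(z_k)$, respectively. In the second case, $x_k$ is close to $\pm x^*$. In both cases, Lemma 1 gives $|d\psi/ds|\ge c|\xi_k(s)|\ge c$ at the points in question. By (14), a solution $s\in Z$ of $\psi=\text{const}$ has no other solution within distance $c/|\xi_k(s)|$. The intervals of half these radii are disjoint. Hence the sum of $1/|\xi_k(s)|$ over the solutions is bounded, and the area formula gives (19).

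Give $Z$ the uniform probability law. Let $\bar\mu$ be a weak limit point of the Cesàro averages of the laws of $x_k$. Since $y_k\to0$, the measure $\bar\mu$ is $f$-invariant. By (19), it is absolutely continuous on $(-1,1)$. Its absolutely continuous part and its part on $\{\pm1\}$ are separately invariant. By ergodicity, the former is $p\mu$ for some $p\in[0,1]$.

The second bound in (19) makes $\log|G(z_k)|$ uniformly integrable, and $G(z_k)-g(x_k)\to0$. Thus, along a subsequence,

$$\frac1KE\log\Big|\frac{y_{K,l}}{y_{0,l}}\Big|=\frac1K\sum_{k<K}E\log|G(z_k)|\longrightarrow p\log\gamma+(1-p)\log(4\gamma-3)>0.$$

The left side is at most $C/K$, which is a contradiction. ∎

***Proof of Theorem 2:*** Fix $i\ne j$ with $c_i,c_j<0$, and use (5) for source $i$. Then $3/4<\gamma<1$ and $\sqrt3/2<x^*<1$.

Call an open set *rich* if it meets $\mathcal D$ and every $\mathcal B_l$ with $c_l<0$ in positive measure. Say that an open set $U$ *leads to* an open set $U'$ if $U'\subset F^k(U)$ for some $k$. The sets $\mathcal D$ and $\mathcal B_l$ are completely invariant, and $F$ preserves null sets. Hence a set that leads to a rich set is rich. We show that neighborhoods of the origin are rich, and that every open set meeting $\mathcal B_i$ in positive measure leads to one of them.

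*Step 1: neighborhoods of the origin are rich.* They meet each required basin in positive measure by Lemma 3. The set $\mathcal D$ is open, since $|F(z)|\ge2|z|$ for large $|z|$, and it contains the axis points with $|x|>1$.

Following the backward orbit of $1/2$ in $(0,1/2)$ shows that any neighborhood of the origin leads to a neighborhood of $(1/2,0)$. By (10), a point $(1/2,y)$ with small $y\neq0$ maps to a point near $(1,0)$ with $\tilde W<0$.

We may assume that $|g|<1$ for $|u-1|\le h$. While the orbit stays in that range, $|y|$ does not increase and $\tilde W'\le4\tilde W<0$. The orbit therefore reaches $1+h<u\le C$ with $|y|$ as small as desired. By compactness, it lies in $\mathcal D$.

*Step 2: regular preimages and a saddle.* Call a preimage on the axis *regular* if the iterate of $F$ that takes it to its target has an invertible Jacobian there. For a target $t\in(-1,1)$, this means that the earlier iterates avoid $\pm x^*$.

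Regular preimages of $t$ are dense in $[-1,1]$. Indeed, $f(x^*)\ne f(-x^*)$, so each point of $(-1,1)$ has at least two regular first preimages. Thus $t$ has infinitely many regular preimages. Only finitely many of them lie on the forward orbits of $\pm x^*$. Choose one that does not. All its preimages are regular, and they are dense.

The points $\sin(\pi/5)$ and $\sin(\pi/8)$ have period four under $f$. Their transverse multipliers are $(9-15\gamma+5\gamma^2)^2$ and $(9-12\gamma+2\gamma^2)^2$. The first lies in $(0,1)$ unless $\gamma=(15-3\sqrt5)/10$, and in that case the second does. Choose such a point $p$, with multiplier $M\in(0,1)$, and let $\mathcal S$ be its local stable manifold.

Let $V$ be a coordinate subspace containing the axis. We use Belitskii's theorem [15]: a smooth local diffeomorphism is $C^1$-linearizable at a hyperbolic fixed point if no eigenvalue modulus equals the product of a stable and an unstable eigenvalue modulus. It applies to $F^4|_V$, since $81M\notin\{81,M\}$. In a $C^1$ chart at $p$, this map is $(X,Y)\mapsto(81X,MY)$. The axis is $Y=0$, and $\mathcal S\cap V$ is $X=0$. We take the chart so small that the full Jacobian $DF^4$ is invertible on it.

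*Step 3: flat arcs reach $\mathcal S$.* For each compact interval $J\subset(-1,1)$, there is $\theta>0$ with the following property. Let $\Sigma$ be a line segment in $U\cap V$, where $U$ is open. Suppose that $F^k(\Sigma)$ projects onto a nondegenerate $x$-interval $I\subset J$ and satisfies $|y|\le\theta|I|$. Then $U$ leads to an open set meeting $\mathcal S\cap V$.

To see this, enlarge $J$ to contain $p$. The $m$th preimages of $p$ are $C3^{-m}$-dense. Choose one in the middle third of $I$, with $3^m|I|$ between two large constants. At that point $|\xi_m|\asymp3^m$. Apply Lemma 2 to its orbit. For a fixed small $\rho'>0$, the curve $F^{k+m}(\Sigma)$ then contains an arc that lies within $O(\theta)$ of the axis and joins $x=p-\rho'$ to $x=p+\rho'$.

Take a regular preimage $p'\ne p$ of $p$ inside the chart. Near $p'$, the preimage of $\mathcal S\cap V$ is a graph $X=\varphi(Y)$ with $\varphi(0)\ne0$. For large $N$, its pullbacks $X=81^{-N}\varphi(M^NY)$ are disjoint graphs over a fixed ball, and they converge to $X=0$. Each of their points is mapped into $\mathcal S\cap V$ with an invertible Jacobian. If $\theta$ is small, the arc crosses infinitely many of these graphs.

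This remains true after a small translation of $\Sigma$ within $V$. Since $\det DF^{k+m}$ is nonzero at $0\in V$, we may therefore assume that it has only finitely many zeros on $\Sigma$. Some point of $\Sigma$ is then mapped into $\mathcal S\cap V$ with an invertible Jacobian, which proves the claim.

*Step 4: the initial arc.* Suppose that $U$ meets $\mathcal B_i$ in positive measure. The cycle $(\pm1,0)$ is a hyperbolic saddle, so its stable set is null. Hence some generic point of $U\cap\mathcal B_i$ has $x_k$ in a compact interval $J\subset(-1,1)$ infinitely often.

Fix $\epsilon$ as in Lemma 2, and let $\epsilon'<\epsilon$. By Lemma 4, we may restart at a later time so that $x_0\in J$ and the whole orbit lies in $\mathcal T_{\epsilon'}\subset\mathcal T_\epsilon$. The set $U$ leads to a neighborhood of this new $z_0$. At the returns to $J$, Lemma 1 gives $|\xi_k|\to\infty$ and $|\zeta_k|\le C\epsilon'|\xi_k|$.

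For small $\ell$, consider the horizontal segment of radius $\ell/|\xi_k|$ around $z_0$. By (14), its $k$th image has $x$-length at least $\ell$ and satisfies $|y|\le|y_k|+C\epsilon'\ell+C\ell^2$. Choose $\ell$ and $\epsilon'$ small, and then $k$ large. Step 3, with $V=\mathbb R^n$ and a slightly larger $J$, shows that $U$ leads to an open set meeting $\mathcal S$.

*Step 5: removal of one coordinate.* Suppose that an open set $U$ meets $\mathcal S\cap V$, where $V$ contains the $i$th and $j$th axes. If $\dim V\ge3$, choose a coordinate $l\ne i,j$ of $V$. If $\dim V=2$, take $l=j$. We show that $U$ leads to an open set meeting $\mathcal S\cap V'$, where $V'=V\cap\{y_l=0\}$. The device of landing on an invariant set through a zero of the transverse map is also used, for skew products, in [13].

In the chart, $U\cap V$ contains a product of a small $X$-interval around $0$ and a ball $\mathcal Y$. So for large $k$, the interior of $F^{4k}(U)$ contains the product of a fixed $X$-interval and $M^k\mathcal Y$.

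Choose a regular preimage of $x^*$ in this interval. The resulting local diffeomorphism onto a neighborhood of $(x^*,0)$ in $V$ preserves the axis. Its inverse has $Y$-component $Hy+o(|y|)$ as $(x,y)\to(x^*,0)$, with $H$ invertible. Consequently, there is a ball $\mathcal V$ in the $y$-space of $V$ with the following property. For $t=M^k$ small, all points $(x,tv)$ with $v\in\mathcal V$ and $x$ near $x^*$ are interior to one iterate of $U$.

Replace $x$ by the variable $\tau$ defined by $3-4\gamma x^2-4t^2|v|^2=t^2\tau$. Then (5) gives $x'=xt^2\tau-4(1-\gamma)x^3$. With $\omega=3(1-\gamma)/(2\gamma)>0$, this becomes

$$x'=f(x^*)+t^2x^*\left[(1+\omega)\tau+4\omega|v|^2+O(t^2)\right],\qquad y_m'=t^3v_m(\tau+4c_mv_m^2).$$

The error is $O(t^2)$ in $C^1$ on bounded sets of $(\tau,v)$. After $x'-f(x^*)$ is divided by $t^2x^*$ and $y'$ by $t^3$, the limiting map has Jacobian determinant

$$\Big(\prod_md_m\Big)\Big(1+\omega-8\omega\sum_m\frac{v_m^2}{d_m}\Big),\qquad d_m=\tau+12c_mv_m^2,\tag{20}$$

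where $m$ runs over the $y$-coordinates of $V$.

Set $\tau=-4c_lv_l^2$, so that $y_l'=0$. Each $d_m$ is then a nonzero polynomial in $v$. If $\dim V=2$, the last factor in (20) equals $1+\omega-\omega/c_j>0$. If $\dim V\ge3$, it is a nonconstant function of $v_j$. We can therefore choose $v\in\mathcal V$ at which both (20) and $\tau$ are nonzero. The multipliers normal to $V$ equal $t^2\tau$, so the full Jacobian is invertible there as well.

Apply the inverse function theorem, uniformly for small $t$. It shows that $U$ leads to an open set containing a horizontal segment in $V'$ of length at least $ct^2$, with $|y|=O(t^3)$. This segment lies near $f(x^*)\in(-1,1)$. For small $t$, Step 3 applies in $V'$.

*Step 6: conclusion.* Step 4 and $n-1$ applications of Step 5 lead to a neighborhood of $p$. This neighborhood contains a regular preimage of $0$, so it leads to a neighborhood of the origin. Step 1 now proves the theorem. ∎

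*Lemma 5:* Let $A$ satisfy condition 2 of Theorem 3. For all sufficiently small $b$, the map $f$ has a cycle in $(-1,1)$ whose multipliers $M_j=\prod_kg_j(x_k)$ satisfy $|M_j|<1$ for $j\in A$ and $|M_j|>1$ for $j\in(P\cup Q)\setminus A$.

*Proof:* Consider the polynomial $\Phi(\kappa)=\prod_{l=0}^R(1-\sigma\kappa/\tau_l)$. Let $\tau_1,\dots,\tau_R$ be the values $\sigma\kappa_j$, $j\in A$, and take $\tau_0\ne0$ very small. Then $|\Phi(\kappa_j)|<1/2$ on $A$ and $|\Phi(\kappa_j)|>2$ on $(P\cup Q)\setminus A$. These inequalities persist when each $\tau_l$ varies in a small closed interval $T_l$ not containing $0$.

Put $\delta=b/(a-3\sigma b)$, $g_0(x)=3-4x^2$, and $I_l=\{x>0:4x^2/3=1-\delta\tau,\ \tau\in T_l\}$. Direct substitution gives

$$\frac{g_j}{g_0}=\gamma_j\Big(1-\frac{\sigma\kappa_j}{\tau}\Big)\ \text{ on }I_l,\qquad\frac{g_j}{g_0}=1+O\Big(\frac{\delta x^2}{|g_0(x)|}\Big)\ \text{ in general}.\tag{21}$$

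The interval $f(I_l)$ has length comparable to $\delta$ and lies within $O(\delta)$ of $0$. Iterate it as long as it remains in $[-1/2,1/2]$. By angle tripling, the last such iterate has length at least some $\ell_0>0$, and the sum of $x^2/|g_0|$ over these steps is bounded. Both bounds are independent of $\delta$.

Preimages of $\sqrt3/2$ are dense. Their earlier iterates avoid $\pm\sqrt3/2$, because these two points map to the fixed point $0$. So there are finitely many intervals, one inside any subinterval of $[-1/2,1/2]$ of length $\ell_0$, each of which is mapped by an iterate of $f$ onto a neighborhood of $\sqrt3/2$ with $|g_0|\ge c$ on the way. For small $\delta$, these neighborhoods contain every $I_l$.

We obtain a loop of interval coverings $I_0\to I_1\to\dots\to I_R\to I_0$, and hence a periodic orbit that follows it. Along this orbit, $\prod g_0(x_k)=\prod x_{k+1}/x_k=1$. Therefore (21) gives $M_j=\Phi(\kappa_j)(1+O(\delta))$ for some $\tau_l\in T_l$. ∎

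***Proof of Theorem 3:*** Exchanging two coordinates of equal kurtosis commutes with (2), so condition 1 implies condition 2. Condition 3 clearly implies condition 1. Choose $b_0$ so that (3) and Lemma 5 hold for all $b<b_0$ and all sets $A$ satisfying condition 2. It remains to derive condition 3.

*Step 1: the exceptional values of $b$.* For $1/3<\lambda\le1$, the map $f_\lambda=\lambda f$ preserves $[-e_\lambda,e_\lambda]$, where $e_\lambda=\frac12\sqrt{3+1/\lambda}\ge1$. The endpoints form a repelling cycle. The critical points are $\pm1/2$, and the Schwarzian derivative is negative.

Suppose that both critical points are attracted to hyperbolic attracting cycles. Then the set $K_\lambda$ of points of the interval not attracted to these cycles is compact, uniformly expanding, and null. This is the standard consequence of the theorems of Singer and Mañé [16, Chs. II, III].

Only countably many $\lambda$ make $1/2$ periodic. Let $\mathcal N$ be the union of their sets $K_\lambda$ and the algebraic numbers. It is a null set that does not depend on $b$. For $j\in P\cup Q$, the function $b\mapsto x_j^*$ is a diffeomorphism onto its image. So for almost every $b$, no such $x_j^*$ belongs to $\mathcal N$. Fix one of these values of $b$.

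*Step 2: the learning rates.* Let $p$ be a point of the cycle from Lemma 5, with period $N$. The cycle is repelling, so $p$ has an analytic continuation $p(\lambda)$ near $\lambda=1$. The inequalities of Lemma 5 persist for the multipliers $\prod\lambda g_j$.

At $\lambda=1$, the preimages of any point of $(-1,1)$ are dense and noncritical. Choose such a preimage near a repelling cycle, pull it back repeatedly along that cycle, and continue in $\lambda$. On a fixed neighborhood of $\lambda=1$, this yields the following continuous functions:

- preimages $t_m(\lambda)$ of $p(\lambda)$ that converge uniformly to $e_\lambda$ from below;
- preimages $t_m^\pm(\lambda)$ of $1/2$ that converge uniformly to $p(\lambda)$ from the two sides, with $f_\lambda^{2N}(t^\pm_{m+1})=t^\pm_m$ and with $t_0^\pm$ as close to $p$ as desired.

The function $\lambda-t_m(\lambda)$ is positive at $1$. At any fixed nearby $\lambda<1$, it is negative for large $m$. Since $f_\lambda(1/2)=\lambda$, there are $\lambda_*<1$, arbitrarily close to $1$, and $k\ge1$ with $f_{\lambda_*}^k(1/2)=p(\lambda_*)$. This $\lambda_*$ is algebraic, because it solves the nontrivial polynomial equation $f_\lambda^{k+N}(1/2)=f_\lambda^k(1/2)$.

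The analytic function $f_\lambda^k(1/2)-p(\lambda)$ is nonzero at $1$, so its zero $\lambda_*$ is isolated. For one choice of sign, the intermediate value theorem gives $\lambda_m\to\lambda_*$ with $f_{\lambda_m}^k(1/2)=t_m^\pm(\lambda_m)$.

At $\lambda_m$, the point $1/2$ is periodic. Its orbit consists of $k$ initial steps, $2m$ circuits near the cycle of $p$, and a fixed number of final steps. The initial and final points converge to algebraic numbers, at which no $g_j$ with $j\in P\cup Q$ vanishes. Hence the modulus of the transverse multiplier tends to $0$ for $j\in A$, and to infinity for the other $j\in P\cup Q$.

Fix a large $m$. Since $x_j^*\notin K_{\lambda_m}$, there is an open interval around $\lambda_m$ on which the following hold:

- the cycle and its reflection are hyperbolic attracting cycles of $f_\lambda$;
- together they attract $\pm1/2$ and every $\pm x_j^*$, $j\in P\cup Q$;
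- their transverse multiplier has modulus below one for $j\in A$, and above one for the other $j\in P\cup Q$.

Fix $\lambda$ in this interval. For $j\in A$, the cycle on the $j$th axis is a sink of $\lambda F$ that avoids the origin. So $\mathcal B_j$ has nonempty interior.

*Step 3: the other basins are null.* Let $j\in(P\cup Q)\setminus A$, and take a point of $\mathcal B_j$ that is generic for $\lambda F$. Since $y_k\to0$, the limit set of $x_k$ is compact and $f_\lambda$-invariant. Suppose that it is not contained in $K_\lambda$. Then it contains one of the attracting cycles, and $x_k$ converges to that cycle. The nonzero vector $y_k$ then eventually grows over each period, which is impossible. Thus $\operatorname{dist}(x_k,K_\lambda)\to0$.

For $x\in K_\lambda$, pull back an open interval of small fixed radius around $f_\lambda^m(x)$ along the orbit of $x$. Choose a finite subcover $\{H\}$ of $K_\lambda$ with overlap at most two. Bounded distortion gives $1/\inf_H|Df_\lambda^m|\le C|H|$. As $m\to\infty$, these intervals lie in shrinking neighborhoods of the compact null set $K_\lambda$. We can therefore fix $m$ with

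$$\sum_H\frac1{\inf_H|Df_\lambda^m|}<\frac14.\tag{22}$$

Since $\pm x_j^*\notin K_\lambda$, the function $g_j$ is bounded away from zero on each $H$ and its first $m$ images. Let $C_1$ bound the derivative of $\sum_{k<m}\log|g_j\circ f_\lambda^k|$ on the intervals $H$, and put $C_0=C_1+1$.

Call a graph $y=Y(x)$ over a subinterval of $[-2,2]$ *admissible* if $|dY_l/dx|\le C_0|Y_l|$ for all $l$. If it has a point with $|y|\le\delta_0$, then $|y|\le e^{4C_0}\delta_0$ on all of it. For small $\delta_0$, the map $(\lambda F)^m$ expands the $x$-coordinate of the part over $H$ by at least $\frac12\inf_H|Df_\lambda^m|>2$. The image is a graph whose logarithmic slopes are at most $(C_0+C_1+1)/2=C_0$, so it is admissible.

On an admissible graph, consider the points that lie in $\bigcup H\times\{|y|\le\delta_0\}$ together with their first $k$ iterates under $(\lambda F)^m$. Let $L_k$ be the supremum, over all admissible graphs, of the measure of the $x$-projection of this set. By (22), $L_k\le L_{k-1}/2$, so $L_k\to0$.

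Horizontal segments are admissible. By Fubini's theorem, the points that stay in this region forever form a null set. Every generic point of $\mathcal B_j$ eventually enters that null set, so $\mathcal B_j$ is null. Thus $\mathcal E(\eta)=A$ for $\eta=(3\lambda-1)/a$. ∎

***Proof of Theorem 4:*** Let $\mathbf x_\perp(j)$ be the projection of $\mathbf x(j)$ on $\mathbf e^\perp$. Let $\nu_l$ be the eigenvalues of $L^{-1}\sum_j(\mathbf e^T\mathbf x(j))^2\mathbf x_\perp(j)\mathbf x_\perp^T(j)$ on $\mathbf e^\perp$. Write $\mathbf w=x\mathbf e+y$, with $y$ expressed in an orthonormal eigenbasis, and put $m_0=m_4(\mathbf e)$. Since $\mathbf e$ is a critical point on the sphere,

$$m_4(\mathbf w)=m_0x^4+6x^2\sum_l\nu_ly_l^2+(\text{terms of degree at least three in }y).$$

Nondegenerate minimality means that $\sigma(3\nu_l-m_0)>0$ for all $l$. For small $b/a$, we therefore have $a-\sigma bm_0>0$ and

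$$\hat\gamma_l:=\frac{a-3\sigma b\nu_l}{a-\sigma bm_0}\in\left(\tfrac34,1\right).$$

At $\eta a=2$, (7) reads $\mathbf w'=3\mathbf w-\frac\eta4\nabla(a|\mathbf w|^4-\sigma bm_4)$. Multiply $\mathbf w$ by $\frac12\sqrt{\eta(a-\sigma bm_0)}$, and then multiply each $y_l$ by $\sqrt{\hat\gamma_l}$. The map takes the form (8), and Lemma 3 applies. ∎
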